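# Worst-Case Input Rates for Global Controllability on Closed Manifolds Are Exponential in the Control Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Zhang showed that a globally controllable system with compact state and control spaces remains controllable behind an integrator with bounded input. This note determines how large the bound has to be. We consider smooth systems on a closed manifold, with a compact convex control set having more than one point and a fixed bound on finitely many derivatives. In the worst case, the required input rate is exponential in the time $T$ needed to steer any state to any other. On every closed manifold we construct systems that need rate $e^{cT}$, and on the two-torus they can be affine with a single input. Conversely, rate $e^{KT}$ suffices throughout the class, with no rank condition. This remains true if targets are only reached to within $e^{-KT}$ in time $T$.

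## 1. Introduction

Controllability is usually studied under the convention that the input may jump, whereas an actuator can change its output only at a finite rate. For unconstrained linear systems, requiring a continuous input costs nothing, because the Kalman rank condition survives the addition of an integrator. Nonlinear systems are more delicate. Already for affine systems
$$\dot x=f(x)+g(x)u,\tag{1}$$
small-time local controllability can depend on which derivatives of the input are required to be small [7].

For global controllability, the known results are positive. Sussmann [2] and Grasse [3] proved that it is stable under small perturbations. Grasse and Sussmann [4] proved that it can always be achieved with regular inputs. Jouan [5] showed that on a compact manifold it is achieved within a finite time. For a single target, Bourdin and Trélat [6] proved that reachability survives sufficiently fine sampling of the input, under a regularity assumption. The work closest to ours is that of Liu and Zhang [1]. They compare the general system
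$$\dot x=f(x,u)\tag{2}$$
with its affine extension
$$\dot x=f(x,y),\qquad \dot y=v,\tag{3}$$
and prove that one is globally controllable exactly when the other is. Their Corollary 2 adds that $v$ can be taken bounded when the state and control spaces are compact.

All these results are qualitative. The bound on $v$ in [1] comes from a finite subcover, and it rests, through [5], on the orbit theorem [9]. That theorem provides an endpoint map of full rank but says nothing about the size of its Jacobian. Quantitative forms of the theorems of Chow and Frobenius exist [10, 11]. They assume controlled relations between Lie brackets, which a controllable smooth system need not satisfy. We know of no earlier estimate of the rate bound in terms of the control time, from above or from below.

This note asks how far Corollary 2 of [1] can be improved. We show that the bound on $v$ can be made uniform over all systems of bounded norm that are controllable within time $T$, and that the best uniform bound is exponential in $T$. The upper bound needs only approximate controllability with exponential accuracy. It therefore also gives a criterion for approximate controllability to imply exact controllability. That implication is false in general and was known for special classes, such as bilinear systems [8].

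Section 2 sets up the notation. Section 3 contains the results and two examples, Section 4 the proofs, and Section 5 the conclusions.

## 2. Preliminaries and Notations

Throughout, $M$ is a compact connected smooth manifold without boundary, of dimension $n\ge1$. We embed it in a Euclidean space, which fixes distances, volumes and norms. The control set $\mathcal C\subset\mathbb R^m$ is compact and convex and has more than one point. The map $f$ is smooth. We write $f_u=f(\cdot,u)$ and $F=\{f_u:u\in\mathcal C\}$, and put
$$\|f\|=\sup_{u\in\mathcal C}\|f_u\|_{C^{n+2}}+\sup_{u\ne u'}\frac{\|f_u-f_{u'}\|_{C^0}}{|u-u'|}.$$

The inputs $u$ of (2) and $v$ of (3) are piecewise constant, and trajectories of (3) must stay in $M\times\mathcal C$. "Controllable" means globally controllable. Let $R_T(x)$ be the set of points that (2) reaches from $x$ in time at most $T$. The *control time* and the *critical rate* of $f$ are
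$$T(f)=\inf\{T:R_T(x)=M\text{ for all }x\},$$
$$V(f)=\inf\{V>0:\text{(3) is controllable with }|v|\le V\}.$$
The control time of a controllable system is finite [5, Theorem 1].

A *word* is a composition $w=e^{t_lX_l}\circ\dots\circ e^{t_1X_1}$ with $X_i\in F$ and $t_i\ge0$. Its *duration* is $|w|=\sum t_i$. If $\|f\|\le A$, Gronwall's inequality for the variational equations gives
$$\|w^{\pm1}\|_{C^{n+2}}\le e^{C(1+|w|)}.\tag{4}$$
Here $C$ depends on $M$ and $A$, but not on the number of factors.

The upper bound is proved by studying a sequence of systems, indexed by $\nu$, with times $T=T_\nu\ge1$. We suppress $\nu$, and a *constant* never depends on it. Adapting the terminology of Colombeau [12], we call a nonnegative quantity

- *bounded* if it is at most $C$ for some constant $C$;
- *moderate* if it is at most $e^{CT}$ for some constant $C$;
- *appreciable* if it is at least $e^{-CT}$ for some constant $C$;
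- *negligible* if it is at most $e^{-CT}$ for every constant $C$.

Each inequality is required for all $\nu$ beyond an index that may depend on $C$, uniformly in the remaining variables. A moderate quantity times a negligible one is negligible. We write $a\asymp b$ if $a/b$ and $b/a$ are bounded.

On a fixed interval or ball, Landau's inequality gives $\sup|Dg|\le C(h^{-1}\sup|g|+h\sup|D^2g|)$ for small $h$. Hence
$$g\text{ negligible and }D^2g\text{ moderate}\quad\Longrightarrow\quad Dg\text{ negligible}.\tag{5}$$

For a field $P$ of $k$-planes, let $\Pi$ be the orthogonal projection onto $P$ and let $Q=I-\Pi$. Norms of $P$ are those of $\Pi$. We use three approximate notions.

- A vector or vector field $Y$ is *almost tangent* to $P$ if $QY$ is negligible.
- $P$ is *almost involutive* if the tensor $(Z,Z')\mapsto Q[Z,Z']$ on $P\times P$ is negligible.
- A diffeomorphism $\phi$ *almost carries* $P$ to a $k$-plane field $P'$ if $D\phi$ sends unit vectors of $P$ to vectors almost tangent to $P'$.

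When $D\phi$ and its inverse are moderate, the last property says that $D\phi\,P$ and $P'$ are at negligible distance. It then passes to $\phi^{-1}$.

## 3. Main Results and Examples

The first result is the lower bound.

**Theorem 1.** *For every $M$, $\mathcal C$ and $A>0$ there is $c>0$ with the following property. For every sufficiently large $T$ there is a system (2) with*
$$\|f\|\le A,\qquad T(f)\le T,\qquad V(f)\ge e^{cT}.$$
*These systems can be chosen in a bounded subset of $C^\infty$. If $M=\mathbb T^2$ and $\mathcal C=[-1,1]$, they can be chosen of the affine form (1).*

The second result shows that nothing worse can happen.

**Theorem 2.** *For every $M$, $\mathcal C$ and $A>0$ there is $K$ with the following property. Let $\|f\|\le A$ and $T\ge1$. Suppose that for every $x$, each point of $M$ lies within distance $e^{-KT}$ of some point of $R_T(x)$. Then $T(f)\le KT$. Moreover, any state of (3) can be steered exactly to any other within time $KT$, with $|v|\le e^{KT}$.*

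If $T(f)\le T$, then every $R_T(x)$ is dense, so Theorem 2 applies. This gives the order of the worst case.

**Corollary 3.** *For fixed $M$, $\mathcal C$ and $A>0$, and all sufficiently large $T$,*
$$e^{cT}\le\sup\{V(f):\|f\|\le A,\ T(f)\le T\}\le e^{KT}.$$

The following example provides the affine systems of Theorem 1.

**Example 1.** Let $(\theta,z)$ be coordinates on $\mathbb T^2=(\mathbb R/2\pi\mathbb Z)^2$. Choose smooth functions $a,b,q$ of $\theta$ such that

- $a\ge0$ is supported in $(0,\pi)$;
- $b\ge0$ and $q$ are supported in $(\pi,2\pi)$;
- $\int a=\int b=\int|q|=1$, and $q(3\pi/2+t)=t$ for $|t|\le1/2$.

For small $\delta>0$ consider
$$\dot\theta=1,\qquad \dot z=-(1-\delta)b(\theta)\cos z+u\big(a(\theta)\sin z+q(\theta)\cos z\big),\qquad |u|\le1.\tag{6}$$
Let $\varphi_r$ and $\psi_s$ be the flows of $\sin z\,\partial_z$ and $\cos z\,\partial_z$. One turn starting at $\theta=0$ maps $z$ to $\psi_s\varphi_r(z)$, where
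$$r=\int ua,\qquad s=\int uq-1+\delta.$$

We first bound the control time. Piecewise constant inputs realize every pair $(r,s)\in[-1,1]\times[-1,\delta/2]$. Call $z$ *good* if its distance from $\{0,\pi\}$ is at least $\delta/8$. On each of the arcs $(-\pi,0)$ and $(0,\pi)$, the map $\varphi_r$ translates $\log|\tan(z/2)|$ by $r$. So two good points of the same arc are joined in $O(\log(1/\delta))$ turns.

The good points $\psi_{\pm\delta/4}(0)$ lie in different arcs and are joined in one turn, in either direction. If $z$ is not good, then $\psi_{1}(z)$ and $\psi_{-1}(z)$ are good. Thus $z$ can be reached from a good point, and steered to one, in one turn. Finally, every state reaches the circle $\theta=0$, and is reached from it, within time $2\pi$. Hence $T(f)\le C\log(1/\delta)$.

Now suppose that $u$ is Lipschitz with constant $V=(3\delta)^{-1/2}\ge2$. Then $u(3\pi/2+t)-u(3\pi/2-t)\le2Vt$ for $t\ge0$, so on every turn
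$$1-\int uq=\int(|q|-uq)\ge\int_0^{1/V}t(2-2Vt)\,dt=\frac1{3V^2}=\delta.$$
Therefore $s\le0$. The arc $[-\pi,0]$ is mapped into itself by every $\varphi_r$, and by $\psi_s$ for $s\le0$. So $(0,\pi/2)$ cannot be reached from $(0,0)$, and $V(f)\ge(3\delta)^{-1/2}$.

The next example shows that the accuracy in Theorem 2 must also be exponential in general.

**Example 2.** Let $L=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, and let $\xi$ be an eigenvector for its eigenvalue $\mu>1$. Let $M$ be the quotient of $\mathbb T^2\times\mathbb R$ by $(p,s)\sim(Lp,s-1)$. The system
$$\dot s=u_1,\qquad \dot p=u_2\,\mu^{-s}\xi,\qquad u\in[-1,1]^2,$$
descends to $M$. Its orbits form the classical weak unstable foliation of the suspension of $L$. They have zero volume, so the system is not controllable.

Start at $(p,s)$ with $s\in[0,1]$. Move to the level $-N$, apply $u_2=\pm1$ for at most unit time, and return. Within time $2N+3$ this reaches every point $(p+t\xi,s')$ with $|t|\le\mu^N$ and $s'\in[0,1]$. The slope of $\xi$ is a quadratic irrational, so these points are $C\mu^{-N}$-dense. Thus every $R_T(x)$ is $e^{-cT}$-dense, for some $c>0$ and all large $T$.

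## 4. The Proofs of Main Results

The lower bound uses a hypersurface that can be crossed outward only by reversing the input quickly.

**Proof of Theorem 1.** Some affine function maps $\mathcal C$ onto $[-1,1]$. Letting $f$ depend on $u$ only through this function changes the rate bound by at most a fixed factor. So we may assume $\mathcal C=[-1,1]$.

**Step 1. The system.** In a coordinate chart take a closed spherical shell $S^{n-1}\times[-3,3]$, with outward coordinate $h\in[-3,3]$. Removing $\{|h|\le1\}$ from $M$ leaves two connected open sets, the inner one $O_-$ and the outer one $O_+$. Choose

- a smooth function $\chi$ supported in the interior of the shell, equal to $1$ on $\{|h|\le2\}$;
- a smooth function $\zeta$ equal to $0$ on $\{|h|\le1/2\}$ and to $1$ on $O_-\cup O_+$;
- finitely many vector fields $Z_i$, closed under change of sign, that span every tangent space;
- smooth functions $\omega_i$ with disjoint supports in $(0,1)$, and points $u_i$ with $\omega_i(u_i)=1$.

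For $0<\delta<1/4$ put
$$g_\delta=\chi\,(uh+\delta-1+u^2)\,\partial_h,\qquad f_\delta=g_\delta+\zeta\sum_i\omega_i(u)(Z_i-g_\delta).$$
This family is bounded in $C^\infty$.

**Step 2. The control time.** For $u=u_i$ we have $f_\delta=Z_i$ on $O_\pm$. By the inverse function theorem and compactness, any two points of the compact set $O_+\setminus\{|h|<2\}$ are joined inside $O_+$ within a time independent of $\delta$. The same holds for $O_-$.

For $u\in\{0,\pm1\}$ we have $f_\delta=g_\delta$. The input $u=0$ sweeps the band $\{|h|\le2\}$ from $h=2$ to $h=-2$ in time less than $6$. To cross in the other direction, use $u=-1$ while $h<0$ and $u=1$ afterwards. Then $\dot h=|h|+\delta$, and the crossing takes time $2\log(1+2/\delta)$. Hence $T(f_\delta)\le C\log(1/\delta)$.

**Step 3. The rate.** Consider (3) with $|v|\le1/(6\delta)$, and let $W=h+\delta(3y-y^3)$. Where $W=0$ we have $|h|\le2\delta<1/2$, so $f_\delta=g_\delta$. There we also have $yh=-\delta y^2(3-y^2)\le-2\delta y^2$. Consequently
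$$\dot W=yh+\delta-(1-y^2)(1-3\delta v)\le\delta-2\delta y^2-\tfrac12(1-y^2)\le-\delta.$$
No trajectory can pass from $W<0$ to $W=0$, so none goes from $O_-$ to $O_+$. Thus $V(f_\delta)\ge1/(6\delta)$.

Multiplying a system by $a>0$ divides its control time by $a$ and multiplies its critical rate by $a$. Fix $a$ so that $\|af_\delta\|\le A$ for all $\delta$, and take $\delta=e^{-aT/C}$. This proves the general statement. The same scaling applied to Example 1 proves the affine statement. ∎

For Theorem 2 we need to know that a system almost tangent to an almost involutive field of proper subspaces reaches only a negligible volume. The difficulty is that the plane field may vary on an exponentially small scale. We argue by induction on its rank, in a class of objects that is stable under passing to a quotient.

Let $0\le k<d$, and let $B_r\subset\mathbb R^d$ be the ball of constant radius $r$ about the origin. A *chain of rank $k$* consists, for each $\nu$, of an integer $N$ with $N/T$ bounded and the following data for $1\le j\le N$.

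(a) An almost involutive $k$-plane field $P_j$ on $B_r$, moderate in $C^{k+1}$.

(b) A family $\mathcal F_j$ of vector fields on $B_r$, bounded in $C^{k+1}$ and almost tangent to $P_j$.

(c) For $j<N$, an embedding $\phi_j:B_r\to\mathbb R^d$, bounded in $C^{k+2}$ and with $(D\phi_j)^{-1}$ bounded. It almost carries $P_j$ to $P_{j+1}$ wherever both are defined.

(d) A set $\Gamma$ of *paths* with a common initial point. A path is a sequence of piecewise $C^1$ curves $\gamma_j:[0,1]\to B_{r/2}$ such that
$$\dot\gamma_j(t)\in\{X(\gamma_j(t)):X\in\mathcal F_j\},\qquad\gamma_{j+1}(0)=\phi_j(\gamma_j(1)).$$

**Lemma 4.** *For every chain and every negligible $\eta$, the $\eta$-neighborhood of the set of endpoints $\{\gamma_N(1):\gamma\in\Gamma\}$ has negligible volume.*

**Proof.** If $k=0$, all the fields are negligible. The $\phi_j$ have bounded Lipschitz constants and $C^N$ is moderate, so the set of endpoints has negligible diameter. Now let $k\ge1$ and assume the lemma for rank $k-1$.

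**Step 1. We enlarge the families so that their size varies slowly along paths.** Let $e_1,\dots,e_d$ be the standard basis. Add to $\mathcal F_j$ the fields $\rho\,\Pi_je_1,\dots,\rho\,\Pi_je_d$, where $\rho$ is appreciable and small enough to preserve (b).

Let $E_j=\{\gamma_j(1):\gamma\in\Gamma\}$. Choose a constant $r_1<r/8$ so that $\phi_j$ maps the $4r_1$-neighborhood of $E_j$ into $B_r$. Let $\chi_j$ be a cutoff, bounded in $C^{k+1}$, compactly supported in that neighborhood, and equal to $1$ on the $2r_1$-neighborhood. Define
$$S_j^+Y=\kappa\,\phi_{j*}(\chi_jY),\qquad S_j^-Y=\kappa\,\chi_j\,\phi_j^*Y,$$
extended by zero and restricted to $B_r$. The constant $\kappa\in(0,1)$ is chosen so that these operators do not increase the $C^{k+1}$ norm.

Let $\mathcal G_j$ consist of $\mathcal F_j$ and the fields
$$S_{j-1}^+\cdots S_i^+X\quad(i<j),\qquad S_j^-\cdots S_{i-1}^-X\quad(i>j),\qquad X\in\mathcal F_i.$$
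These families satisfy (b). Indeed, each operator multiplies the tangency error by a bounded factor and adds a negligible term, and at most $N$ operators are applied. By construction:

(∗) On the $2r_1$-neighborhood of $E_j$, every $Y\in\mathcal G_j$ equals $a\,\phi_j^*Z$ for some $Z\in\mathcal G_{j+1}$ and $a\in[\kappa,1/\kappa]$. Every $Z\in\mathcal G_{j+1}$ occurs in this way.

Put $\lambda_j(x)=\sup_{Y\in\mathcal G_j}|Y(x)|$. This function is bounded and has a bounded Lipschitz constant. It is appreciable because of the fields added at the start. By (∗), $\lambda_{j+1}(\phi_j(x))\asymp\lambda_j(x)$ on $E_j$.

**Step 2. We sort the paths into a moderate number of classes.** Let $\varepsilon$ be a small constant, to be fixed last, with $1/\varepsilon$ an integer. From now on $C$ and the constants in $\asymp$ do not depend on $\varepsilon$.

Cut each $\gamma_j$ into arcs of duration $\varepsilon$, and insert the identity as the transition between consecutive arcs. Each arc inherits its $P$, $\mathcal G$ and $\lambda$. Renumber so that $j$ runs over the $N'=N/\varepsilon$ arcs.

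Let $p_j(\gamma)$ be the initial point of the $j$-th arc, and let $\ell_j(\gamma)=\lambda_j(p_j(\gamma))$. The speed on this arc is at most $\lambda_j$, which is Lipschitz. So the arc has length at most $C\varepsilon\ell_j(\gamma)$, and $\ell_{j+1}(\gamma)\asymp\ell_j(\gamma)$.

We claim that $\Gamma$ splits into at most $C_\varepsilon^{N'}$ classes such that any two paths of a class satisfy
$$|p_j(\gamma)-p_j(\gamma')|\le\varepsilon\,\ell_j(\gamma')\qquad\text{for all }j.\tag{7}$$
This holds for $j=1$. Suppose a group of paths satisfies (7) up to index $j$. Then their numbers $\ell_j$, and hence their numbers $\ell_{j+1}$, are all comparable to a single number $\ell$. Their points $p_{j+1}$ lie in a ball of radius $C\varepsilon\ell$. Dividing this ball into a bounded number of small pieces gives (7) at index $j+1$, which proves the claim.

The number of classes is moderate. So it suffices to treat, for each $\nu$, the class whose endpoints have the $\eta$-neighborhood of largest volume.

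Fix a path $\gamma^0$ in this class. For the $j$-th arc, move the origin to $p_j(\gamma^0)$ and take $\ell_j(\gamma^0)$ as the unit of length. A field $Y$ becomes $\ell_j^{-1}Y(p_j+\ell_j\,\cdot)$. The units are bounded and appreciable, and consecutive units are comparable. Therefore the following hold on a ball whose constant radius does not depend on $\varepsilon$.

- Properties (a)–(c) and (∗) hold for the families $\mathcal G_j$, and the norm bounds in (b) and (c) do not depend on $\varepsilon$.
- All arcs of the class lie in $B_{C\varepsilon}$, and $|\phi_j(0)|\le C\varepsilon$.
- Some $Y_j\in\mathcal G_j$ has $|Y_j(0)|\ge1/2$.

**Step 3. We take the quotient by the flow of $Y_j$.** Choose a hyperplane $H_j$ through $0$ that makes an angle of at least $\pi/4$ with both $Y_j(0)$ and $D\phi_j(0)^{-1}Y_{j+1}(0)$. Its unit normal $\mathbf n_j$ can be taken along a bisector of these two lines. For the last index only the first condition is needed.

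On a ball of constant radius, every point is $x=e^{s(x)Y_j}(\pi_j(x))$, where $\pi_j(x)\in H_j$ and $|s(x)|+|\pi_j(x)|\le C|x|$. These flow-box coordinates and their inverse are bounded in $C^{k+1}$. Take a sufficiently small constant $r_2$, and then take $\varepsilon$ much smaller than $r_2$. On the ball of radius $r_2$ in $H_j\cong\mathbb R^{d-1}$ define
$$P_j'=P_j\cap H_j,\qquad\phi_j'=\pi_{j+1}\circ\phi_j,$$
$$\mathcal F_j'=\big\{z\mapsto b\,(D\pi_j\,X)(e^{sY_j}z):X\in\mathcal G_j,\ |s|\le r_2,\ |b|\le1\big\}.$$
We check that these data give a chain of rank $k-1$.

*Property (a).* Since $Y_j$ is almost tangent to $P_j$ and transversal to $H_j$, the vector $\Pi_j\mathbf n_j$ has length bounded below. The projection onto $P_j'$ is
$$\Pi_j'=\Pi_j-\frac{(\Pi_j\mathbf n_j)(\Pi_j\mathbf n_j)^{\top}}{|\Pi_j\mathbf n_j|^2},$$
which is moderate in $C^k$. For $v\in H_j$ we have $\langle\Pi_j\mathbf n_j,v\rangle=-\langle\mathbf n_j,Q_jv\rangle$, and so
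$$|v-\Pi_j'v|\le C|Q_jv|.\tag{8}$$
Brackets of sections of $P_j'$ lie in $H_j$. By (8) and the almost involutivity of $P_j$, the field $P_j'$ is almost involutive.

*Properties (b) and (c).* We first show that the flow of $Y=Y_j$ almost preserves $P=P_j$. Since $k+1\ge2$, (5) shows that $QY$ is negligible in $C^1$. Let $Z=\Pi v$ for a constant unit vector $v$. Then
$$Q[Y,Z]=Q[\Pi Y,Z]+Q[QY,Z]$$
is negligible. Consider the curve of planes $s\mapsto De^{sY}(x)^{-1}P(e^{sY}x)$. It is spanned by the vectors $((e^{sY})^*Z)(x)$, whose derivatives in $s$ are $((e^{sY})^*[Y,Z])(x)$. The flow and its inverse have bounded derivatives, so this curve has negligible speed in the Grassmannian. This proves the assertion.

Differentiating $\pi_j(x)=e^{-s(x)Y_j}(x)$ gives
$$D\pi_j(x)v=De^{-sY_j}(x)v-(Ds(x)v)\,Y_j(\pi_j(x)),\qquad s=s(x).$$
If $v$ is bounded and almost tangent to $P_j$, then so are both terms on the right. Their difference lies in $H_j$, so by (8) it is almost tangent to $P_j'$. This gives the tangency statements in (b) and (c).

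The families $\mathcal F_j'$ are bounded in $C^k$, and the maps $\phi_j'$ are bounded in $C^{k+1}$. The hyperplane $D\phi_j(0)H_j$ is uniformly transversal to $Y_{j+1}(0)$, which spans the kernel of $D\pi_{j+1}(0)$. Hence, for small $r_2$ and $\varepsilon$, the map $\phi_j'$ is an embedding with bounded inverse derivative.

*Property (d).* Take a path of the class, and let $q_j$ be the end of its $j$-th arc. For $j>1$, put in front of the $j$-th arc the image under $\phi_{j-1}$ of the flow line of $Y_{j-1}$ from $\pi_{j-1}(q_{j-1})$ to $q_{j-1}$. By (∗), this connecting curve follows a field of $\mathcal G_j$, forward or backward, for time at most $C\varepsilon$.

Project the concatenation by $\pi_j$ and reparametrize it on $[0,1]$. For small $\varepsilon$ the result has its velocities in $\mathcal F_j'$ and stays in the ball of radius $r_2/2$. It runs from $\phi_{j-1}'(\pi_{j-1}(q_{j-1}))$ to $\pi_j(q_j)$. For $j=1$ we simply project the arc. These curves form paths with a common initial point, and their endpoints are the projections of the old endpoints.

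In the rescaled coordinates, the radius $\eta$ becomes $\eta/\ell_{N'}(\gamma^0)$, which is still negligible. The corresponding neighborhood of the old endpoints projects into a neighborhood of negligible radius of the new endpoints. By induction, the latter has negligible $(d-1)$-dimensional volume. Fubini's theorem in the last flow box finishes the proof. ∎

**Proof of Theorem 2.** Suppose that the statement fails for each $K=\nu$, $\nu=1,2,\dots$. We obtain systems $f$ with $\|f\|\le A$ and times $T\ge1$ such that every $R_T(x)$ is $\eta$-dense, where $\eta=e^{-\nu T}$. We also obtain states $(x_0,y_0)$ and $(x_1,y_1)$ for which one of the following is impossible within time $\nu T$:

- steering (2) from $x_0$ to $x_1$;
- steering (3) from $(x_0,y_0)$ to $(x_1,y_1)$ with $|v|\le1/\eta$.

The number $\eta$ is negligible. Call a family of words *short* if $|w|/T$ is bounded on it. By (4), short words and their inverses are moderate in $C^{n+2}$.

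A *$k$-scheme* is a family of maps
$$\Phi_t=w_k\,e^{t_kX_k}\cdots w_1\,e^{t_1X_1},\qquad t\in[0,1]^k,$$
where the $w_i$ are words and $X_i\in F$. Its duration is $\sum|w_i|$. Its *fields* are $Y_i=(w_k\cdots w_i)_*X_i$, so that $\partial_{t_i}\Phi_t(x)|_{t=0}=Y_i(\Phi_0(x))$.

Let $k\in\{0,\dots,n\}$ be the largest integer with the following property. For some constant $C$ and infinitely many $\nu$, there are a $k$-scheme of duration at most $CT$ and a point $z_*$ with
$$|Y_1\wedge\dots\wedge Y_k|(z_*)\ge e^{-CT}.$$
The empty wedge has norm $1$. Pass to this subsequence, fix these schemes, and put $x_*=\Phi_0^{-1}(z_*)$. By maximality, the wedge of the fields of any short $(k+1)$-scheme is negligible everywhere.

**Step 1. We construct an almost involutive $k$-plane field to which every $f_u$ is almost tangent.** Call $w_*X$ a *transported field* if $w$ is short and $X\in F$. Such fields are moderate in $C^{n+1}$.

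For $z\in M$, choose a word $\alpha_z$ of duration at most $T$ that sends $z$ to within $\eta$ of $x_*$. Then $\Phi_0\alpha_z(z)$ is at negligible distance from $z_*$, so the wedge of $Y_1,\dots,Y_k$ is appreciable there. Let $\Sigma(z)\subset T_zM$ be the preimage of their span under $D(\Phi_0\alpha_z)(z)$.

For any transported field $w_*X$, the family $\Phi_t\,\alpha_z\,w\,e^{t_0X}$ is a short $(k+1)$-scheme. Its fields are $(\Phi_0\alpha_zw)_*X,Y_1,\dots,Y_k$, and their wedge is negligible. Dividing by the wedge of the last $k$ fields and pulling back, we find that $w_*X(z)$ is almost tangent to $\Sigma(z)$. This holds uniformly in $z$.

The planes $\Sigma(z)$ need not depend continuously on $z$, so we regularize them. Choose a word $\beta_z$ of duration at most $T$ that sends $z_*$ to within $\eta$ of $z$. The transported fields $\beta_{z*}Y_1,\dots,\beta_{z*}Y_k$ have an appreciable wedge on a ball of appreciable radius about $z$. We call them a *frame* on that ball. A moderate number of these balls cover $M$. Put
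$$G=\sum YY^{\top},$$
where the sum runs over the fields of the chosen frames, regarded as vectors of the ambient Euclidean space.

The matrix field $G$ is moderate in $C^{n+1}$. Its $k$ largest eigenvalues are appreciable, because each point lies in one of the balls. The others are negligible, because each $Y$ is almost tangent to $\Sigma$. Let $P$ be the spectral subspace of the $k$ largest eigenvalues. The complementary projection is
$$Q=\frac1{2\pi i}\oint_{|\zeta|=\rho}(\zeta-G)^{-1}\,d\zeta$$
for a suitable appreciable $\rho$, so $P$ is moderate in $C^{n+1}$.

Each $Y$ in the sum satisfies $|QY|^2\le\|QGQ\|$, which is negligible. Thus $P$ and $\Sigma$ are both at negligible distance from the span of a frame. It follows that every transported field, and in particular every $f_u$, is almost tangent to $P$. A short word maps frames to transported fields. Hence short words, and therefore their inverses, almost preserve $P$.

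Let $Y=w_*X$ and $Y'$ be transported fields. For $t\in[0,1]$ the map $e^{tY}=w\,e^{tX}w^{-1}$ almost preserves $P$. So the function
$$t\mapsto Q(z)\,((e^{tY})^*Y')(z)$$
is negligible. Its second derivative is $Q(z)((e^{tY})^*[Y,[Y,Y']])(z)$, which is moderate. By (5), $Q[Y,Y']$ is negligible.

Also by (5), $QY$ and $QY'$ are negligible in $C^1$. Hence $Q[\Pi Y,\Pi Y']$ is negligible. On each ball the projected frame spans $P$ with an appreciable wedge, so $P$ is almost involutive.

**Step 2. We show that $k=n$.** Suppose that $k<n$, and fix $x\in M$. Let $r$ be a constant smaller than a third of the injectivity radius. Take a finite $r/10$-net in $M$, and a constant $\tau$ such that trajectories move at most $r/10$ in time $\tau$.

Cut each trajectory from $x$ of duration at most $T$ into $N=\lceil T/\tau\rceil$ pieces of equal duration. Record a net point within $r/10$ of the start of each piece. The number of possible records is moderate.

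The trajectories with a given record form a chain of rank $k$. We use normal coordinates at the recorded points, the coordinate changes as the maps $\phi_j$, the field $P$ as $P_j$, and $\mathcal F_j=\{bf_u:0\le b\le\tau,\ u\in\mathcal C\}$. Apply Lemma 4 to the record that contributes the most volume for each $\nu$. It follows that the $2\eta$-neighborhood of $R_T(x)$ has negligible volume. But this neighborhood is all of $M$. Hence $k=n$.

**Step 3. We find a family of inputs that reaches $x_1$ with an appreciable margin.** The map $t\mapsto\Phi_t(x_*)$ is moderate in $C^2$. Since $k=n$, the least singular value of its derivative at $0$ is appreciable. The same holds at $t^0=(\rho,\dots,\rho)$ for a sufficiently small appreciable $\rho\le1/2$.

Choose words $\alpha$ and $\beta$ of duration at most $T$ such that $\alpha(x_0)$ is within $\eta$ of $x_*$ and $\beta\Phi_{t^0}(x_*)$ is within $\eta$ of $x_1$. Put
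$$E(t)=\beta\,\Phi_t\,\alpha(x_0).$$
In normal coordinates centered at $x_1$, the value $E(t^0)$ is negligible. The matrix $J=DE(t^0)$ has a moderate inverse, and $D^2E$ is moderate. So for some appreciable $\rho'\le\rho$,
$$|J^{-1}E(t)-(t-t^0)|\le\rho'/2\qquad\text{on }D=\{|t-t^0|\le\rho'\}\subset[0,1]^n.$$

Consequently there is an appreciable $\sigma$ such that every continuous map $\tilde E:D\to M$ within $\sigma$ of $E$ takes the value $x_1$. Indeed, $t\mapsto t-J^{-1}\tilde E(t)$ then maps $D$ into itself, and Brouwer's theorem applies. Taking $\tilde E=E$ steers (2) from $x_0$ to $x_1$ within time $CT$.

**Step 4. We realize this family by system (3).** The words $\alpha,w_1,\dots,w_n,\beta$ may have arbitrarily many factors, so we first reduce their number. Let $0<h<1$, and cut each word into pieces of duration $h$, the last one possibly shorter. In the ambient space, a piece maps $x$ to
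$$x+\int f(x,u(t))\,dt+O(h^2).$$
Round the input to an $h$-net of $\mathcal C$ with at most $Ch^{-m}$ points. Then reorder each piece so that each value is used on a single interval. This preserves durations and changes the map of each piece by $O(h^2)$.

By (4), $E$ changes by at most $he^{CT}$, with $C$ independent of $h$. Choose an appreciable $h$ that makes this at most $\sigma/2$. The total number $l$ of factors is now moderate, and the sequence of input values does not depend on $t$.

Between consecutive values $u,u'$, insert an interval of length $\tau_0=\eta\operatorname{diam}\mathcal C$ on which $v=(u'-u)/\tau_0$. Insert such intervals also at the start, from $y_0$, and at the end, to $y_1$. Put $v=0$ elsewhere. Then $|v|\le1/\eta$, and $y$ stays in $\mathcal C$ by convexity.

Each inserted interval acts on $M$ by a diffeomorphism that does not depend on $t$ and moves points by at most $C\tau_0$. The endpoint therefore remains continuous in $t$. It changes by at most $(l+1)\tau_0e^{CT}$, which is negligible.

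For large $\nu$, Step 3 now gives a parameter $t$ for which (3) goes exactly from $(x_0,y_0)$ to $(x_1,y_1)$. This transfer and that of Step 3 take time at most $CT\le\nu T$. This contradicts the choice of the two states. ∎

**Remark 1.** Step 1 of the last proof is a quantitative form of the invariant distribution used by Jouan [5, Lemma 1], which follows Sussmann [9]. The topological stability argument of Step 3 is the usual one for normal reachability [2, 4]. Step 4 combines the standard chattering approximation with the fast transitions of [1]. The new ingredient is Lemma 4. It replaces the qualitative fact that a leaf of positive codimension has zero volume.

**Remark 2.** Example 2 shows that a single leaf can be exponentially dense within time $T$, so the growth of leaves has to be controlled. Counting sequences of foliation charts does not suffice. The charts may have size $e^{-CT}$, and the count would then be doubly exponential. In Lemma 4 each chart has the size of the local speed, so a path needs a fixed time to cross it. The small scale of $P$ enters only through the error terms.

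## 5. Conclusion

For smooth systems of bounded norm on a closed manifold, with a nontrivial compact convex control set, the worst-case rate bound in the integrator theorem of Liu and Zhang is exponential in the control time. The lower bound holds on every such manifold, and for single-input affine systems on the two-torus. The upper bound requires no rank condition and follows from exponentially accurate approximate controllability. Our argument does not identify the best constants $c$ and $K$, and we do not know whether the bound on $n+2$ derivatives can be replaced by a bound on one.

## References

[1] Y. Liu, W. Zhang, Global controllability for general nonlinear systems, arXiv:2111.02645.

[2] H. J. Sussmann, Some properties of vector field systems that are not altered by small perturbations, J. Differential Equations 20 (1976) 292–315.

[3] K. A. Grasse, On accessibility and normal accessibility: the openness of controllability in the fine $C^0$ topology, J. Differential Equations 53 (1984) 387–414.

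[4] K. A. Grasse, H. J. Sussmann, Global controllability by nice controls, in: Nonlinear Controllability and Optimal Control, Dekker, New York, 1990, 33–79.

[5] P. Jouan, Finite time and exact time controllability on compact manifolds, arXiv:1004.5224.

[6] L. Bourdin, E. Trélat, Robustness under control sampling of reachability in fixed time for nonlinear control systems, arXiv:2006.10983.

[7] K. Beauchard, F. Marbach, Quadratic obstructions to small-time local controllability for scalar-input differential systems, arXiv:1705.07991.

[8] D. Cannarsa, M. Sigalotti, Approximately controllable finite-dimensional bilinear systems are controllable, arXiv:2104.03375.

[9] H. J. Sussmann, Orbits of families of vector fields and integrability of distributions, Trans. Amer. Math. Soc. 180 (1973) 171–188.

[10] A. Nagel, E. M. Stein, S. Wainger, Balls and metrics defined by vector fields I: basic properties, Acta Math. 155 (1985) 103–147.

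[11] B. Street, Multi-parameter Carnot–Carathéodory balls and the theorem of Frobenius, Rev. Mat. Iberoam. 27 (2011) 645–732.

[12] J.-F. Colombeau, New Generalized Functions and Multiplication of Distributions, North-Holland, Amsterdam, 1984.
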